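\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\ind}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\Gaug}{G^{aug}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}

\title{Causal Skeleton Recovery from Heterogeneous/Nonstationary Data:\\
A Proof by Two Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When causal mechanisms vary between domains or drift in time, the hidden
factors behind the variation confound the observed variables. The central
theorem on the CD-NOD method of \citet{Huang20} states that conditional
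independence tests still recover the causal skeleton, provided that the
domain or time index may be conditioned on. We give a proof in which each
direction is one integral. Averaging over a noise term separates any
nonadjacent pair. Averaging over the index shows that no adjacent pair can be
separated. The argument uses no d-separating sets, no Markov property, and no
calculus of mutual information or conditional independence. It covers
discrete and continuous variables alike and needs only the adjacency part of
faithfulness. The same two integrals also justify the method's detection of
changing mechanisms and its orientation of unshielded triples.
\end{abstract}

\section{Introduction}\label{sec:intro}

Scientists who cannot experiment must often learn causal structure from
observations, and these are frequently pooled from several sites or from a
long period. The mechanisms that generate such data need not stay the same.
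If a hidden factor shifts two mechanisms together, the pooled data show a
dependence that no edge between observed variables accounts for.

The CD-NOD method of \citet{Huang20} deals with this by adding the domain or
time index $C$ to the variables that may be conditioned on. Its main
guarantee, Theorem~1 of that paper, is that the true skeleton is then
recovered. The later phases of the method start from this skeleton. A proof of
the guarantee has to answer two questions:
\begin{enumerate}
\item Why does every nonadjacent pair have a separating set, that is, a set
given which the pair is independent?
\item Why can the index, which may carry much more information than the
hidden factors, never help to separate an adjacent pair?
\end{enumerate}

We answer each from one property of the structural equations. (i) Once the
parents of a variable and the index are given, only the variable's own noise
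is left to vary. Integrating out that noise answers Question~1. (ii) Once the
hidden factors are given, the observations say nothing further about the
index. Integrating out the index answers Question~2.

Section~\ref{sec:related} describes the existing proof and the origin of our
ingredients. Section~\ref{sec:skeleton} states the assumptions and the
theorem, and Section~\ref{sec:direction} draws consequences for edge
orientation. The whole proof of the theorem is in Appendix~A.

\section{Problem Definition and Related Work}\label{sec:related}

We recall how skeleton recovery is justified for a single causal model, and
then explain what has to be added when the model varies.

\subsection{With a Fixed Causal Model}

Let a directed acyclic graph (DAG) $G$ describe the causal relations among
$\bV=\{V_1,\dots,V_m\}$. If the distribution of $\bV$ is Markov and faithful
to $G$, the nonadjacent pairs are exactly those that have a separating set
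\citep{Spirtes00}. \citet{Ramsey06} isolated the two parts of faithfulness on
which constraint-based search relies: adjacency-faithfulness for the skeleton
and orientation-faithfulness for unshielded triples.

\subsection{With a Changing Causal Model}

One might hope to add $C$ as a node and quote the classical result. This
works if faithfulness is assumed for the graph that contains the context
variables, as in Joint Causal Inference \citep{Mooij20}. The assumptions of
CD-NOD do not give this for $C$. For example, let
$V_1=\theta_1(C)+\epsilon_1$ and $V_2=\theta_2(C)+\epsilon_2$, with all four
terms independent. Then $V_1\ind V_2$, although the path
$V_1\leftarrow C\to V_2$ is open. A separate argument is therefore required.

Such an argument appeared in \citet{Zhang15} and is repeated in Appendix~A of
\citet{Huang20}. It first shows that $C$ is independent of any pair of
observed variables, given the hidden factors and any other observed
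variables. For Question~1 it takes a d-separating set that contains all the
hidden factors, applies the global Markov property, brings in $C$ through
properties of mutual information, and moves $C$ into the conditioning set by
weak union. For Question~2 it derives three identities between conditional
distributions and substitutes them into a factorization. Later work extends
the method to observed contexts and lagged effects
\citep{Gunther23,Sadeghi23}. We know of no published simplification of the
proof.

Our ingredients are classical. That $\bV$ depends on $C$ only through the
hidden factors is the starting observation of \citet{Zhang15}. Our first
integral is the textbook reason why structural equations yield conditional
independences \citep[Section~1.4]{Pearl00}, with the context treated as an
extra parent as in \citet{Mooij20}. The second is averaging given a sufficient
statistic, in the manner of \citet{Blackwell47}; abstractly, it is an instance
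of the contraction property of \citet{Dawid79}. Our contribution is to show
that these two computations are the entire proof.

\section{CD-NOD Phase I: Recovery of the Causal Skeleton}\label{sec:skeleton}

This section sets out the model of \citet{Huang20} and states their theorem,
together with the smaller hypothesis that our proof uses.

\subsection{Assumptions}

All variables take values in standard Borel spaces, such as finite sets or
$\mathbb{R}^d$, and all functions are measurable. We number the observed
variables so that parents precede children, and write $\PA^j$ for the parents
of $V_j$ in $G$. The index $C$ is a random variable. Let $\bW$ collect the
\emph{hidden factors}: the pseudo confounders $g_l(C)$ and the changing
parameters $\theta_j(C)$. Constant factors are absorbed into the mechanisms.

\begin{Assumption}[Pseudo Causal Sufficiency]\label{ass:sem}
The hidden factors $\bW$ are functions of $C$, and
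\begin{equation}\label{eq:sem}
V_j=f_j(\PA^j,\bW^j,\epsilon_j),\qquad j=1,\dots,m,
\end{equation}
where $\bW^j\subseteq\bW$ and $C,\epsilon_1,\dots,\epsilon_m$ are mutually
independent.
\end{Assumption}

The \emph{augmented graph} $\Gaug$ has nodes $\bV\cup\bW$. Its arrows are
those of $G$ and, for each $j$, one from every member of $\bW^j$ to $V_j$. The
index is not one of its nodes.

\begin{Assumption}\label{ass:faith}
The data are sampled without selection, and the conditional independences
among $\bV\cup\bW$ are exactly those given by d-separation in $\Gaug$ (the
Markov and faithfulness conditions).
\end{Assumption}

No set blocks a path consisting of a single edge, so
Assumption~\ref{ass:faith} includes the following form of
adjacency-faithfulness.
\begin{itemize}
\item[(AF)] Two observed variables that are adjacent in $G$ are dependent
given any set of other nodes of $\Gaug$.
\end{itemize}
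\citet{Huang20} also require smoothness in time and noise of nonzero variance.
We need neither.

\paragraph{Remark:} \citet{Huang20} state the independence of the noise from
$C$ one term at a time. Their proof uses it jointly, as in
Assumption~\ref{ass:sem}, and the theorem would otherwise be false. Indeed,
take independent fair bits $g,\epsilon_1,\epsilon_2$, and put
$V_j=g+\epsilon_j$ and $C=(g,\ \epsilon_1+\epsilon_2\bmod 2)$. Each
$\epsilon_j$ on its own is independent of $C$. The distribution of
$(g,V_1,V_2)$ is Markov to $V_1\leftarrow g\to V_2$. It is also faithful,
because the three pairwise covariances, $\mathrm{Cov}(g,V_1\mid V_2=1)$, and
$\mathrm{Cov}(g,V_2\mid V_1=1)$ all equal $1/4$. Yet the nonadjacent $V_1$ and
$V_2$ are dependent marginally, and given $C$ they are nonconstant and
determine each other.

\subsection{Correctness of the Skeleton Search}

Phase~I of CD-NOD begins with the complete graph on $\bV\cup\{C\}$ and deletes
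an edge whenever its endpoints are independent given some set of the remaining
nodes. With correct answers to the independence tests, what is left on $\bV$
is the skeleton of $G$.

\begin{Theorem}[{\citealp[Theorem~1]{Huang20}}]\label{thm:skeleton}
Let Assumptions~\ref{ass:sem} and~\ref{ass:faith} hold, and let $i\ne j$. Then
$G$ has no edge between $V_i$ and $V_j$ exactly when
\[
V_i\ind V_j\mid\bT\qquad\text{for some }
\bT\subseteq(\bV\setminus\{V_i,V_j\})\cup\{C\}.
\]
Moreover, the conclusion still holds if Assumption~\ref{ass:faith} is weakened
to \textup{(AF)}.
\end{Theorem}

\noindent\emph{Idea of the proof.} If $i<j$ and there is no edge, then
$\PA^j\cup\{C\}$ separates the pair, since it leaves only $\epsilon_j$ to
vary. Conversely, suppose that $P(V_j\mid V_i,\bS,C)$ does not involve $V_i$.
Then $P(V_j\mid V_i,\bS,\bW)$ is its average over $C$ with weights
$P(C\mid\bW)$, and these do not involve $V_i$ either. So (AF) rules out an
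edge. Appendix~A writes out the two averages.

\medskip
The weaker hypothesis allows the hidden factors to be dependent. Under the
Markov condition they must be mutually independent, being roots of $\Gaug$.
As $r$ independent nonconstant factors take at least $2^r$ joint values,
Assumption~\ref{ass:faith} permits at most $\log_2K$ hidden factors for data
from $K$ domains. Condition (AF) sets no such limit.

\section{CD-NOD Phase II: Consequences for Causal Directions}
\label{sec:direction}

We next show that the two averages also support the orientation phase.
Nothing in this section is used in the proof of Theorem~\ref{thm:skeleton}.

\subsection{Changing Modules and Unshielded Triples}

The \emph{module} $P(V_j\mid\PA^j)$ is said to \emph{change} if
$V_j\ind C\mid\PA^j$ fails. Let $G^C$ be $G$ together with an arrow
$C\to V_j$ for each changing module. We saw in Section~\ref{sec:related} that
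the distribution need not be faithful to $G^C$. The usual rules nevertheless
apply where CD-NOD uses them.

\begin{Proposition}\label{prop:triple}
Under Assumptions~\ref{ass:sem} and~\ref{ass:faith}, the following hold.
\begin{itemize}
\item[(a)] The module of $V_j$ changes if and only if $\bW^j\neq\emptyset$,
and if and only if no subset of $\bV\setminus\{V_j\}$ separates $V_j$ from
$C$.
\item[(b)] Let $A-V_j-V_i$ be a path in $G^C$, where $A\in\bV\cup\{C\}$, and
let $\bT\subseteq(\bV\cup\{C\})\setminus\{A,V_i\}$ separate $A$ from $V_i$.
Then $V_j$ is a collider on this path if and only if $V_j\notin\bT$.
\end{itemize}
\end{Proposition}

The proof is in Appendix~B. Theorem~\ref{thm:skeleton} and part~(a) show that
Phase~I returns the skeleton of $G^C$. That a variable with a changing module
cannot be separated from $C$ is an additional assumption in
\citet[Section~3.2]{Huang20}; by part~(a) it follows from the others.

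\subsection{Identifiability Conditions}

When both modules of an adjacent pair change, CD-NOD compares distributions
taken within each value of $C$. These are functions of $C$, and so can be
dependent or independent. The comparison uses a \emph{minimal deconfounding
set} $\bZ$: a minimal set of observed variables that contains no descendant of
either endpoint and blocks every path between them that points into both. As
in the proof of Theorem~2 of \citet{Huang20}, we regard $\bZ$ as given, and we
use their third assumption.

\begin{Assumption}\label{ass:change}
For an edge $V_i\to V_j$ with a changing module at one or both ends,
$P(V_j,\bZ)$ and $P(V_i\mid V_j,\bZ)$ are dependent.
\end{Assumption}

\begin{Theorem}[{cf.\ \citealp[Theorem~2]{Huang20}}]\label{thm:direction}
Under Assumptions~\ref{ass:sem}--\ref{ass:change}, each of the following
suffices for the rules of CD-NOD to determine the direction of an edge of $G$:
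\begin{itemize}
\item[(1)] the edge belongs to a V-structure;
\item[(2)] exactly one endpoint has a changing module, or both do and
$P(\mathtt{cause},\bZ)$ is independent of
$P(\mathtt{effect}\mid\mathtt{cause},\bZ)$;
\item[(3)] an arrow already oriented points into one endpoint from a variable
that is not adjacent to the other.
\end{itemize}
In particular, $G$ is identified if all its edges can be oriented in turn in
these ways.
\end{Theorem}

The proof is in Appendix~C.

\paragraph{Remark:} Conditions (2) and (3) are worded more loosely in
\citet{Huang20}. We have given them the meanings used in Algorithm~3 and
Appendix~C of that paper, and claim nothing under broader readings. In (3) an
unoriented edge would not suffice, since a stationary Gaussian chain
$V_1\to V_2\to V_3$ cannot be told from its reversal. In (2) the independence
is the one that the algorithm tests. It can ask for more than independence of
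the two modules, because a pseudo confounder shared by $\bZ$ and the effect
enters both tested distributions.

\section{Discussion and Conclusions}

The skeleton theorem of CD-NOD reduces to two uses of the law of total
probability. The first exhibits a separating set and needs no faithfulness.
The second replaces the index by the hidden factors in any separating set, so
that adjacency-faithfulness can be applied. Neither requires densities or an
analysis of paths. Like the original theorem, these statements concern
population distributions; the reliability of the tests on finite samples is a
separate question.

\appendix

\section*{Appendix A. Proof of Theorem 1}

Recall that $X\ind Y\mid Z$ means that, for every measurable $B$,
$P(Y\in B\mid X,Z)$ is a function of $Z$ alone. Recall also that a conditional
expectation is computed by holding the given variables fixed and integrating
the others against their conditional law \citep[Chapter~6]{Kallenberg02}.
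Equalities hold almost surely. Solving \eqref{eq:sem} in order shows that each
$V_k$ is a function of $(\bW,\epsilon_1,\dots,\epsilon_k)$.

\begin{proof}
\emph{Averaging over the noise.} Let $V_i$ and $V_j$ be nonadjacent, with
$i<j$. The triple $(V_i,\PA^j,C)$ is a function of
$(C,\epsilon_1,\dots,\epsilon_{j-1})$, so $\epsilon_j$ is independent of it.
Hence
\begin{equation}\label{eq:noise}
P(V_j\in B\mid V_i,\PA^j,C)
=\int \mathbf{1}_B\big(f_j(\PA^j,\bW^j,e)\big)\,P(\epsilon_j\in de).
\end{equation}
The right side is a function of $(\PA^j,C)$, and $V_i\notin\PA^j$. Thus
$\bT=\PA^j\cup\{C\}$ separates the pair.

\smallskip
\emph{Averaging over the index.} Conversely, let $\bT$ separate $V_i$ and
$V_j$. If $C\notin\bT$, they are nonadjacent by (AF). Otherwise write
$\bT=\bS\cup\{C\}$ with $\bS\subseteq\bV$, so that
$P(V_j\in B\mid V_i,\bS,C)=h_B(\bS,C)$ for some function $h_B$. The noise
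vector $\epsilon$ is independent of $(C,\bW)$, and $\bV$ is a function of
$(\bW,\epsilon)$. So the law of $C$ given $(\bW,\epsilon)$, and hence also
given $(V_i,\bS,\bW)$, is its law given $\bW$. Since $\bW$ is a function of
$C$, iterated expectation gives
\begin{equation}\label{eq:index}
P(V_j\in B\mid V_i,\bS,\bW)
=E\big[h_B(\bS,C)\mid V_i,\bS,\bW\big]
=\int h_B(\bS,c)\,P(C\in dc\mid\bW).
\end{equation}
The right side is a function of $(\bS,\bW)$. Thus $\bS\cup\bW$ separates the
pair, which is nonadjacent by (AF).
\end{proof}

\section*{Appendix B. Proof of Proposition 1}

\begin{proof}
(a) Equation~\eqref{eq:noise} with $V_i$ omitted holds for every $j$, for the
same reason as before. If $\bW^j=\emptyset$, its right side is a function of
$\PA^j$, so $V_j\ind C\mid\PA^j$. If instead $H\in\bW^j$, then
$V_j\ind C\mid\bS$ would imply $V_j\ind H\mid\bS$, because $H$ is a function
of $C$. As $H\to V_j$ is an edge of $\Gaug$, faithfulness forbids this for
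every $\bS\subseteq\bV\setminus\{V_j\}$, including $\bS=\PA^j$.

(b) We remove $C$ from the statement $A\ind V_i\mid\bT$. If $A=C$, replace $A$
by a member of $\bW^j$, which exists by (a), is a function of $C$, and also
points into $V_j$. If $C\in\bT$, replace $C$ by $\bW$, which preserves the
independence by \eqref{eq:index}. Neither replacement affects whether $V_j$ is
a collider or whether it is conditioned on. We now have a two-edge path in
$\Gaug$ whose endpoints are independent given a set of nodes of $\Gaug$. By
faithfulness that set blocks the path. Hence $V_j\notin\bT$ if $V_j$ is a
collider, and $V_j\in\bT$ if it is not.
\end{proof}

\section*{Appendix C. Proof of Theorem 2}

\begin{proof}
Phase~I supplies the skeleton of $G^C$ and a separating set for each
nonadjacent pair. By Proposition~\ref{prop:triple}(b), we therefore know for
each unshielded triple $A-V_j-V_i$ whether $V_j$ is a collider. This orients
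every V-structure, which covers (1). It also orients $V_j-V_i$ whenever the
arrow $A\to V_j$ is known. Taking $A\in\bV$ covers (3), and taking $A=C$
covers the first case of (2). In the second case of (2), the true direction
passes the test of independent changes by hypothesis, and the reverse
direction fails it by Assumption~\ref{ass:change}.
\end{proof}

\end{document}
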